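# The Price of Asynchrony for Path-Following Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots follow given paths through cells that hold one robot each, and the duration of a move is unknown until the move ends. We determine how much makespan this costs, compared with a schedule that knows all durations. We assume that paths have no loops, that each robot's first and last cells are private, and that durations do not depend on the policy's random choices. Policies may be centralized. For $N$ robots whose paths have at most $M$ cells and at most $\ell$ consecutive shared cells, the best worst-case competitive ratio is
$$\min\{N,\ \ell+\sqrt{\min(N,M)}\}$$
up to factors polylogarithmic in $N$. Deterministic policies, and policies that fix the passing orders in advance, have worst-case ratio $\Omega(N)$ already for $\ell=1$. Our policy replaces the reservation of drinking sessions by a backoff rule that preserves a product distribution exactly, whatever the durations are.

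*Keywords:* Multi-agent systems; Deadlock avoidance; Competitive analysis; Randomized scheduling.

## 1 Introduction

A fleet of robots rarely moves as planned. Batteries weaken, loads shift, and people step into aisles. In the multi-robot path execution (MRPE) problem the paths are given, and a policy tells each robot when to stop and when to go. Sahin and Ozay [1] solve this problem with drinking philosophers. Their policy needs no knowledge of the robots' speeds, and it decides at run time who passes a shared cell first. They prove that it is safe under conditions on the paths, and they compare it with fixed passing orders by simulation.

This leaves the quantitative question open. How close can a policy that does not know the speeds come to one that does? If start and goal cells are private, moving one robot at a time is within a factor $N$ of optimal. To our knowledge, no better competitive ratio was known for unrestricted delays.

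We answer the question up to logarithmic factors, for loop-free paths with private endpoints and delays fixed before execution. Let $\ell$ bound the number of consecutive shared cells on a path, which is the length of the naive drinking sessions of [1]. Let $M$ bound the number of cells on a path, and put
$$\rho=\min\{N,\ \ell+\sqrt{\min(N,M)}\}.$$

| Class of policies | Worst-case competitive ratio for makespan |
|---|---|
| Randomized, orders chosen at run time | $O(\rho\log^4N)$ and $\Omega(\rho/\log^2N)$ |
| Deterministic ($M$ unrestricted) | $N$, already for $\ell=1$ |
| Fixed passing orders, even random ones ($M$ unrestricted) | $\Theta(N)$, already for $\ell=1$ |

Both randomization and run-time ordering are therefore necessary for a sublinear ratio. With both, and with a private cell at least every $\sqrt N$ cells, the loss is about $\sqrt N$. For bounded path lengths it is polylogarithmic in the size of the fleet. The upper bound allows opposing traffic and places no condition on the rainbow cycles of [1]. It uses a common clock and instantaneous communication.

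The main difficulty is that a waiting robot is itself an obstacle, so one delay can cause many others. We control this effect with a rule: *a robot's clock runs only while no other robot is anywhere on its current stretch of path*. The test includes the cells that the robot has already left. It therefore does not depend on the robot's own position, and each clock update is a bijection of the joint state space. If positions start independent and uniform, they stay so. Such a start would require some robots to appear in the middle of their paths. We obtain it by first executing a random part of the fleet recursively, and then replaying the recorded motions as simulated traffic.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 analyzes the backoff rule, and Section 5 turns it into a policy. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

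Execution policies for given paths fall into two groups. The first fixes the order in which robots visit each cell [2, 3]. The second changes this order during execution, through resource allocation [1], switchable dependencies or rescheduling [4–6], or more recent supervisory layers [7, 8]. These works establish safety or progress, and some optimize against predicted durations. They do not bound the loss against a schedule that knows the actual delays. Okumura et al. [9] instead plan paths that are deadlock-free under every timing. When endpoints may lie on other robots' paths, even feasibility is NP-hard [10], which motivates our assumption of private endpoints.

The closest competitive analysis is due to Ma [11]. There, agents arrive online but move at known speed, and broad classes of algorithms have a ratio linear in the number of agents. Here all robots are known and their speeds are not, as in non-clairvoyant scheduling [12].

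We use several known ideas. Random initial delays come from packet routing and job shop scheduling [13, 14]. A square-root loss also appears in offline permutation flow shops [15]. Letting a robot move only when it could finish alone is in the spirit of the banker's algorithm [16]. Backoff counters that freeze while a channel is busy are standard in carrier-sense networks, whose stationary law is known to be insensitive to transmission times [17, 18]. In those networks a transmitter holds its whole neighborhood until it finishes. Our robots hold at most two cells, interrupt one another, and start from an empty system with unknown durations. The extension of the invariance to this setting and the recursive construction of a stationary start are the new ingredients.

## 3 Problem Definition

There are $N\ge2$ robots. Robot $a$ follows a path $\pi_a=(\pi_a^0,\dots,\pi_a^{m_a})$ of at most $M$ cells. A cell is *shared* if it lies on more than one path, and *free* otherwise. A *run* is a maximal sequence of consecutive shared cells on a path. Every run has at most $\ell$ cells.

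**Assumption 1.** No path repeats a cell, and the first and last cells of every path are free.

At each time step, every robot receives STOP or GO. A *delay profile* $\tau$ assigns a positive integer $\tau_a^t$ to the move from $\pi_a^{t-1}$ to $\pi_a^t$. The robot arrives at $\pi_a^t$ at the end of the $\tau_a^t$-th step in which it receives GO for this move.

In each step a robot *claims* its current cell. If it receives GO, it also claims its next cell. Claims of different robots must be disjoint. A policy that does not know $\tau$ must obey this rule to exclude collisions, since any attempted move may succeed or fail.

A policy sees the paths and all past positions, and it may use random bits. The profile is fixed independently of these bits. This includes the delay probabilities of [1, 2], where the $\tau_a^t$ are geometric random variables. Let $\mathrm{OPT}(\tau)$ be the least makespan attainable under the same claim rule when $\tau$ is known.

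**Problem 1.** Given the paths, find a policy with a small *competitive ratio*
$$\sup_\tau\ \frac{\mathbb E[\text{makespan}]}{\mathrm{OPT}(\tau)}.$$

Let $D_a=\sum_t\tau_a^t$ and $D=\max_aD_a$. The *load* $h(v)$ of a cell is the total number of GO steps that claim it. The load of a set is the sum over its cells. We write

- $C$ for the largest load of a shared cell,
- $B$ for the largest load of a run,
- $\Gamma$ for the largest total load of the shared cells on one path.

Each GO step claims two cells, so
$$\mathrm{OPT}\ge\max\{C,D\},\qquad B\le\min\{\ell C,2ND\},\qquad \Gamma\le\min\{MC,2ND\}.\tag{1}$$
Moving the robots one at a time takes at most $ND$ steps.

We use the following Chernoff bounds. If $X$ is a sum of independent variables in $[0,u]$ with mean $\mu$, then
$$\Pr[X\le\mu/2]\le e^{-\mu/(8u)},\qquad \Pr[X\ge t]\le2^{-t/u}\quad\text{for }t\ge6\mu.\tag{2}$$

## 4 Backoff with Frozen Counters

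This section studies an ideal process that knows all durations and may discard robots. Section 5 shows how to run it without either ability.

A *leg* is a subpath that begins and ends at free cells. In a *phase*, each robot $b$ of some set has one leg, with cell set $S_b$. It also has a *script* $f_b(1),f_b(2),\dots$ of at most $d$ entries, possibly none. Each entry is the pair of cells in $S_b$ claimed by one GO step.

Fix an integer $G\ge d$. The phase is *light* if, for every $b$, at most $G$ entries of all the scripts together meet $S_b$. Set
$$k=\lceil4\log_2N\rceil,\qquad R=8k,\qquad T=8RG.$$

Each robot has a *footprint*, which is initially empty. We write $b\to z$ if $z\ne b$ and the footprint of $z$ meets $S_b$. A robot is *unblocked* if it has no outgoing arc.

> **Algorithm 1: one phase.** All robots start unfinished. Perform $R$ rounds of the following form.
>
> **R1.** The *participants* are the unfinished robots that are unblocked at the start of the round.
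>
> **R2.** A participant with $w$ unused script entries numbers them $1,\dots,w$. It draws a counter, independently and uniformly, from the cycle $-T+1,\dots,0,1,\dots,w$, in which $w$ is followed by $-T+1$. Its *shadow* is the entry indicated by the counter when the counter is positive, and is empty otherwise. If the initial draw is positive, the robot is *withdrawn*: it is declared finished and its footprint is emptied.
>
> **R3.** Perform $T$ *sweeps*. A sweep visits all participants, finished or not, in index order. It advances the counter of $b$ by one unless the shadow of another participant meets $S_b$.
>
> **R4.** When the counter of an unfinished robot advances to a positive value, that entry is used and becomes its footprint. When its counter wraps around to $-T+1$, the robot is finished and its footprint is emptied.

Shadows drive the counters within a round. Footprints record where the robots are, and persist between rounds.

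**Lemma 1.** *Whenever the counter of an unfinished robot advances, that robot is unblocked. At all times, footprints are pairwise disjoint and the relation $\to$ is acyclic.*

*Proof.* Suppose the counter of $b$ advances, and let $z\ne b$ have a nonempty footprint. If this footprint dates from an earlier round, it misses $S_b$ by R1. Otherwise it equals the shadow of $z$, and it misses $S_b$ by R3. This proves the first claim. Disjointness follows because a new footprint of $b$ lies in $S_b$.

All robots on a directed cycle would have nonempty footprints. The one whose footprint was set last was unblocked at that moment. The other footprints on the cycle have not changed since, which is a contradiction. ∎

**Lemma 2.** *Condition on the history before a round. After any fixed number of visits in R3, the counters are independent and uniform.*

*Proof.* They are so initially. Consider a visit to $b$, and fix the values of all other counters. These values alone decide whether $b$ advances. The visit therefore acts on the cycle of $b$ either as a rotation or as the identity. Hence it permutes the product of the cycles and preserves the uniform distribution. ∎

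**Lemma 3.** *In a light phase, given the history before a round, each participant is finished by the end of that round with probability at least $1/2$.*

*Proof.* By Lemma 2, at any visit to $b$ each script entry is its owner's shadow with probability at most $1/T$. So $b$ is held back at that visit with probability at most $G/T$. By Markov's inequality, the probability that $b$ is held back in $4G$ or more sweeps is at most $1/4$.

Suppose $b$ is held back fewer times and is not withdrawn. If its counter starts at $-j$, it needs $j+w+1$ advances to finish. It can fail only if $j>T-4G-w$. Since $w\le G$, this initial draw has probability at most $5G/T\le1/4$. ∎

A robot can still be blocked for several rounds by footprints left behind. The next lemma shows that such chains are short.

**Lemma 4.** *In a light phase, a given robot $b$ is unfinished after $R$ rounds with probability at most $2^{1-k}$.*

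*Proof.* Say that the *stop* $(z,i,r)$ occurs if $f_z(i)$ becomes the footprint of $z$ during round $r$ and is still its footprint when that round ends. Here $i$ refers to the original numbering of the script. The stop determines the final counter of $z$ in round $r$, and a robot has at most one stop per round. By Lemma 2, applied round by round, any $j$ distinct stops all occur with probability at most $T^{-j}$.

Define a directed graph on $b$ and all possible stops. The vertex $b$ belongs to robot $b$, and $(z,i,r)$ belongs to robot $z$. A vertex belonging to $y$ has an arc to $(z,i,r)$ whenever $f_z(i)$ meets $S_y$. By lightness, all out-degrees are at most $RG$.

Let $E$ be the set of occurring stops that can be reached from $b$ through occurring stops. If $|E|\ge k$, some tree rooted at $b$ has $k$ further vertices, all of which occur. There are at most $4^k$ plane trees with $k$ edges, and each can be mapped into the graph from the root $b$ in at most $(RG)^k$ ways. Thus
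$$\Pr[\,|E|\ge k\,]\le(4RG/T)^k=2^{-k}.$$

At the start of a round in which $b$ is unfinished, follow arcs of $\to$ from $b$, by a fixed rule, until an unblocked robot $y$ is reached. This is possible by Lemma 1. The robot $y$ is a participant, and it is either $b$ or the owner of a stop in $E$. Call the round *good* if $y$ finishes in it. Also call it good if $b$ finished earlier.

By Lemma 3, each round is good with conditional probability at least $1/2$. Hoeffding's inequality bounds the probability of fewer than $k$ good rounds among $8k$ by $e^{-9k/4}\le2^{-k}$. If $|E|<k$, there are at most $k$ candidates for $y$, including $b$. Each finishes only once, so $k$ good rounds suffice to finish $b$. ∎

## 5 Multi-Robot Navigation with Unknown Delays

### 5.1 Naive Formulation

The naive policy of [1] reserves a whole run before entering it. This is too costly, even when the delays are known.

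**Example 1.** Group an even number $N$ of robots in pairs. Both robots of pair $j$ pass through $x_j$ and then through a common cell $u$, so $\ell=2$. Entering $x_j$ takes $Z$ steps, and every other move takes one. A policy that reserves runs holds $u$ during every slow move and needs $NZ$ steps. The optimum performs the slow moves in two batches and needs $2Z+O(N)$ steps.

Algorithm 1 avoids this loss because a robot blocks others only through the two cells it is using.

### 5.2 Running a Phase without Knowing the Delays

Given an integer $d\ge1$, call the first $d$ GO steps on a robot's path *regular* and all later ones *excess*. The script of a leg lists, in order, the claims of the regular steps on that leg.

Let each robot $b$ have an independent variable $\xi_b$, uniform on $[0,1)$. Call $b$ *recorded* if $\xi_b<1/2$, and *live* otherwise. Suppose that every recorded robot has already reached its goal, so its durations are known. Suppose also that each live robot of the phase is at the start of its leg, and that all other robots stand on free cells.

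**Lemma 5.** *Suppose the legs and scripts are independent of the $\xi_b$. Then a policy can simulate Algorithm 1, with its exact distribution, while bringing every live robot of the phase to the end of its leg without violating the claim rule. This takes $RT$ steps, plus the excess steps on these legs, plus the time to move alone any live robots that remain unfinished after $R$ rounds.*

*Proof.* We first arrange that only recorded robots are withdrawn. Set $\alpha_b=0$ at the start of the phase. When $b$ participates with $w$ unused entries, let
$$p=\frac{w}{T+w},\qquad \alpha'=\alpha_b+p(1-\alpha_b).$$
If $\xi_b<\alpha'$, draw its counter uniformly from $\{1,\dots,w\}$. Otherwise draw it uniformly from $\{-T+1,\dots,0\}$ and set $\alpha_b=\alpha'$.

Given the history of the simulated process, the variables $\xi_b$ of robots not yet withdrawn are independent and uniform on $[\alpha_b,1)$. The counters therefore have exactly the distribution required by R2. Moreover, $\alpha'\le Rd/T\le1/8$ throughout. A live robot thus always takes the second branch, and the policy need not know its $w$ or $\alpha_b$.

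Recorded robots are simulated from their known scripts. After each sweep, one time step passes. A live robot receives GO in this step exactly when it used a script entry in the sweep. After the step, the policy knows whether the script has ended, because the robot has then either completed its leg or made its $d$-th GO step. If the script has not ended, its next entry consists of the robot's current and next cells. This is all the information the next sweep requires.

If the counter of a live robot wraps around before its leg is complete, suspend the sweep and move that robot alone to the end of the leg. All these steps are excess steps. Its leg is clear by Lemma 1.

At all other times, a live robot either claims only cells of its footprint or stands on a free cell. Claims are therefore disjoint by Lemma 1.

After $R$ rounds, delete the simulated robots. While unfinished live robots remain, one of them is unblocked, again by Lemma 1. Move it alone to the end of its leg and empty its footprint. We call this the *fallback*. ∎

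### 5.3 Constructing Legs

We choose legs from the durations of a nonempty sample $Q_s$ of a set $Q$ of robots. Let $d=\max_{a\in Q_s}D_a$, and let $\hat h(v)$ be the load that the sample places on $v$. Define $\hat B$ and $\hat\Gamma$ like $B$ and $\Gamma$, using $\hat h$ and the paths of $Q$. Put
$$P=1+\Big\lceil \hat B/d+\sqrt{\hat\Gamma/d}\,\Big\rceil,\qquad G=1201\,dk.\tag{3}$$

Scan each path from its start. End the current leg at the first free cell at which the $\hat h$-load of its shared cells has reached $Pd$. End the last leg at the goal. Then:

- The shared cells of each leg have $\hat h$-load at most $Pd+\hat B\le2Pd$.
- Each path has at most $1+\hat\Gamma/(Pd)\le P$ legs.

Since $\hat B\le\hat\Gamma\le2Nd$, we also have
$$P\le4N,\qquad Pd\le2D+B+\sqrt{\Gamma D}.\tag{4}$$

### 5.4 Control Strategy

The policy calls the following procedure on the whole fleet.

> **Algorithm 2: Execute($Q$).**
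>
> 1. If $Q$ is empty, return.
> 2. Put each robot of $Q$ in the sample $Q_s$, independently with probability $1/3$. Every other robot of $Q$ draws $\xi_b$, and so becomes recorded or live.
> 3. Call Execute on the sampled and recorded robots together, and store their durations.
> 4. If $Q_s$ is empty, move the live robots to their goals one at a time and return.
> 5. Compute $d$, $P$, $G$ and the legs as in Section 5.3.
> 6. Each $b\in Q\setminus Q_s$ draws $\delta_b$ independently and uniformly from $\{0,\dots,P-1\}$. Assign its $j$-th leg to phase $\delta_b+j$.
> 7. Run phases $1,\dots,2P-1$ in order, as in Lemma 5.

**Theorem 1.** *Under Assumption 1, Algorithm 2 obeys the claim rule and brings all robots to their goals with probability one. For every delay profile fixed in advance, its expected makespan is*
$$O\big((D+B+\sqrt{\Gamma D}\,)\log^4N\big).$$
*In particular, its competitive ratio is $O(\rho\log^4N)$. The algorithm is given none of $D$, $B$ and $\Gamma$.*

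The proof is in the Appendix.

**Remark 1.** The test in R3 involves only robots whose legs intersect. The sweeps, the suspensions and the values in (3) need global coordination. The policy is thus not distributed in the sense of [1].

## 6 Results

We now show that Theorem 1 is tight up to logarithmic factors, and that two natural classes of policies cannot approach it. Every instance below satisfies Assumption 1. Each move is either *fast*, taking one step, or *slow*, taking $Z$ steps, where $Z$ is at least the total number of moves.

For randomized policies we use Yao's principle. Suppose that, under some distribution on profiles, every deterministic policy has expected makespan at least $A$, while $\mathbb E[\mathrm{OPT}]\le A'$. Then every policy has ratio at least $A/A'$. We may ignore policies that fail to finish.

**Theorem 2.** *For all $N\ge2$, $\ell\ge1$ and $M\ge\ell+2$, there is an instance satisfying Assumption 1, with at most $N$ robots, paths of at most $M$ cells and runs of at most $\ell$ cells, on which every policy has competitive ratio $\Omega(\rho/\log^2N)$.*

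The theorem follows from the next two constructions.

### 6.1 A Line with Waiting Places

In the instance $L_n$, each of $n$ robots visits the shared cells $c_1,\dots,c_n$ in this order. Each robot has a free cell before and after every $c_i$. Thus $\ell=1$, and paths have $2n+1$ cells.

**Proposition 1.** *If $n=K^2$ for an integer $K\ge64$, every policy has ratio $\Omega(\sqrt n/\log n)$ on $L_n$.*

*Proof.* For each robot, make its move out of $c_1,c_2,\dots$ slow independently with probability $1/n$, until one slow move has been chosen. All other moves are fast.

Let $\mu$ be the largest number of robots that are slow at the same cell. With knowledge of the profile, bring each robot to the free cell before its slow cell. Perform the slow moves in $\mu$ parallel batches, and then finish the robots one at a time. This gives $\mathrm{OPT}\le(\mu+1)Z$. Since $\mathbb E[2^\mu]\le n(1+1/n)^n\le en$, we have $\mathbb E[\mathrm{OPT}]=O(Z\log n)$.

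Fix a deterministic policy, and divide time into slots of $Z$ steps. Call a robot *untouched* if it has had no slow move so far. Give each pair $(c,j)$ of a shared cell and a slot an infinite sequence of independent coins, each showing "slow" with probability $1/n$. The $i$-th untouched robot to arrive at $c$ in slot $j$ uses the $i$-th coin. This generates the correct distribution, because the duration of a move has no effect before the move begins.

Let $g(c,j)$ be the number of coins before the first "slow". A robot that is slow at $c$ occupies it for the rest of the slot. Hence at most $g(c,j)$ robots with no slow move at all arrive at $c$ in slot $j$.

Split the shared cells into $K$ blocks of $K$ consecutive cells. A *crossing* is a robot with no slow move, together with a block whose cells it reaches all within one slot. The expected number of crossings of a given block in slot $j$ is at most
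$$\mathbb E\Big[\min_{c\text{ in the block}}g(c,j)\Big]=\sum_{i\ge1}(1-1/n)^{Ki}\le\frac1{e^{1/K}-1}\le K.$$
Put $t=\lfloor K/64\rfloor$. The first $t$ slots contain at most $tn$ crossings in expectation. With probability at least $3/4$, they contain fewer than $nK/16$.

A robot has no slow move with probability at least $1/4$. By (2), at least $n/8$ robots have none, with probability at least $3/4$. If the makespan is at most $tZ$, each of them has at most $t-1$ blocks split between slots, and so makes at least $K/2$ crossings. That would give $nK/16$ crossings. Hence the makespan exceeds $tZ$ with probability at least $1/2$. ∎

### 6.2 Two-Way Corridors

**Proposition 2.** *For $n\ge2$ and $K=\lceil16\ln n\rceil$, there is an instance with $n$ robots, each having a single run of $K(2n+1)+1$ cells and two free cells, on which every policy has ratio at least $(n-1)/(12K)$.*

*Proof.* Give the robots $1,\dots,n$ binary words of length $K$ with pairwise Hamming distance at least $K/4$. Such words exist, because two random words are closer with probability at most $e^{-K/8}\le n^{-2}$.

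Take junction cells $e_0,\dots,e_K$ and $K$ disjoint corridors of $2n$ cells. Every robot goes from its start to $e_0$, and from $e_K$ to its goal. Between $e_{s-1}$ and $e_s$ it traverses all of corridor $s$, in the direction given by bit $s$ of its word.

Robot $a$ has one slow move, in an independent and uniformly random corridor $s_a$. It is the move from the $(2a-1)$-th to the $2a$-th cell, counted in the robot's own direction.

To bound OPT, split the robots into two groups according to their direction in corridor $s_a$. Within a group, order them by decreasing $(s_a,a)$ lexicographically. Advance them in this order to the starts of their slow moves. No earlier robot is in the way, and the slow moves claim disjoint cells. Perform all these moves together, and finish the robots in the same order. Treating the groups one after the other gives $\mathrm{OPT}\le3Z$.

Now fix a deterministic policy. Two robots with opposite directions are never in a corridor together, since neither could then leave. Robots with the same direction cannot overtake. All robots therefore pass every junction in the order in which they passed $e_0$.

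Call robot $a$ *charged* if it has a predecessor in this order and their words differ in bit $s_a$. When $a$ arrives at $e_0$, the value $s_a$ is still uniform given the history. The expected number of charged robots is thus at least $(n-1)/4$.

A charged robot enters corridor $s_a$ only after its predecessor has left it, and hence after all earlier robots have left it. The slow moves of charged robots in one corridor are therefore disjoint in time. Averaging over the $K$ corridors, the expected makespan is at least $Z(n-1)/(4K)$. ∎

*Proof of Theorem 2.* Use Proposition 1 with the largest square $n\le\min\{N,(M-1)/2\}$. It gives the bound $\Omega(\sqrt{\min(N,M)}/\log N)$.

Next, put $y=\min(N,\ell)$. Use Proposition 2 with $n=\Theta(y/\log y)$, chosen so that the run has at most $y$ cells. It gives the bound $\Omega(y/\log^2N)$.

If the parameters are too small for either construction, the corresponding bound is trivial, since all ratios are at least one. Finally, $\rho\le y+\sqrt{\min(N,M)}$. ∎

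### 6.3 Deterministic Policies and Fixed Orders

A *fixed-order policy* chooses an order of the visitors of each shared cell before execution, possibly at random, and then respects it. The policies of [2, 3] are of this kind.

**Theorem 3.** *For every $N\ge2$ there are instances with $N$ robots and $\ell=1$, satisfying Assumption 1, on which*

*(a) every deterministic policy has competitive ratio at least $N$;*

*(b) every fixed-order policy has competitive ratio at least $N/2$.*

*Proof.* (a) Run the policy on $L_N$. For each $i$, make the first untouched robot to arrive at $c_i$ slow there, and call it $a_i$. It exists because at most $i-1$ robots are slowed at earlier cells. The policy is deterministic, so this defines a profile in advance.

Robot $a_{i+1}$ passed $c_i$ untouched, so it arrived there after $a_i$ had left. The $N$ slow moves are thus disjoint in time. They occur at distinct cells, so $\mathrm{OPT}\le Z+2N^2$. Let $Z\to\infty$.

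(b) Let $m=2N^2$. Each path consists of $m$ stages. Stage $t$ of robot $a$ begins with a *test move* $(a,t)$ between two free cells. Then, for every $b\ne a$ and every $u\le m$, it visits one cell that it shares only with stage $u$ of robot $b$. A free cell follows each shared cell.

Make one uniformly random test move of each robot slow, independently. All slow moves can be performed together, so $\mathrm{OPT}\le Z+O(N^6)$.

Fix the orders and two robots $a,b$. Call $(t,u)$ *unordered* if the orders force neither of the test moves $(a,t)$ and $(b,u)$ to end before the other begins.

Suppose that $(t,u)$ and $(t',u')$ are both unordered, with $t<t'$ and $u>u'$. Consider the cell shared by stage $t$ of $a$ and stage $u'$ of $b$. If $a$ passes it first, then $(a,t)$ precedes $(b,u)$. If $b$ passes it first, then $(b,u')$ precedes $(a,t')$. Both cases are contradictions.

Distinct unordered pairs therefore have distinct sums $t+u$, and there are fewer than $2m$ of them. The slow moves of $a$ and $b$ are unordered with probability less than $2/m$. By a union bound, all $N$ slow moves are pairwise ordered with probability at least $1/2$. The expected makespan is at least $NZ/2$. Let $Z\to\infty$. ∎

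Part (a) covers the drinking philosophers policies of [1], under any deterministic resolution of message timing. Its proof also shows that delays allowed to react to the policy's choices force ratio $N$ on every policy.

**Remark 2.** No sublinear ratio is possible for flowtime, the sum of arrival times. Let all robots pass one shared cell, and let one uniformly random robot be slow there. Every policy has expected flowtime at least $Z(N+1)/2$, while the optimum is $Z+O(N^2)$.

## 7 Conclusions

For loop-free paths with private endpoints and delays fixed in advance, not knowing the speeds costs a worst-case factor of $\min\{N,\ell+\sqrt{\min(N,M)}\}$ in makespan, up to polylogarithmic factors. The square-root term arises even with a waiting place after every shared cell. The term $\ell$ arises when robots must commit to an order for a long two-way stretch. Sublinear guarantees require both random choices and passing orders decided at run time.

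The constants in our policy are large, and we make no claim about its performance on fleets of practical size. It remains open whether the same bound is attainable with only local, delayed communication. It is also open whether the term $\ell$ can be reduced when the paths have no rainbow cycles, since the construction in Proposition 2 relies on opposing traffic.

## Appendix: Proof of Theorem 1

Every robot is live in at most one call and moves only in that call. While it moves, all robots that are not live in that call stand at their starts or goals. Lemma 5 therefore gives safety, and each call brings its live robots to their goals.

Each robot passes to the next recursive call with probability $2/3$. The recursion thus ends with probability one, every robot is live in some call, and the expected number of nonempty calls is at most
$$\sum_{i\ge0}\min\{1,N(2/3)^i\}=O(\log N).$$
It suffices to show that, for each fixed $Q$, steps 4–7 take $O((D+B+\sqrt{\Gamma D})k^3)$ steps in expectation. The recursive call affects these steps only by revealing durations, which are fixed.

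**Excess steps.** Order $Q$ by decreasing $D_a$. A robot with excess steps precedes every sampled robot in this order. If the sample is empty, all robots have this property. The expected number of robots before the first sampled one is at most $2$. Excess steps and step 4 together therefore cost at most $2D$ in expectation.

**Accuracy of the sample.** For each of the at most $N$ values $d\in\{D_a:a\in Q\}$, let $h^d(v)$ count the steps that claim $v$ among the first $d$ GO steps of the robots of $Q$. Let $\hat h^d(v)$ be the part due to the sample. The function $h^d$ is not random. Put $\theta=48dk$.

For a set $J$ of cells, $\hat h^d(J)$ is a sum of independent variables in $[0,2d]$ with mean $h^d(J)/3$. By (2), if $h^d(J)\ge\theta$, then
$$\hat h^d(J)\ge h^d(J)/6\tag{5}$$
except with probability $e^{-k}$.

List the shared cells of each path of $Q$ in order. Cut the list greedily into *blocks*, closing a block as soon as its $h^d$-load reaches $\theta$. A final remainder of smaller load may be left.

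Require (5) for every block, and for every single cell with $h^d(v)\ge\theta$. The total $h^d$-load is at most $2Nd$, so there are at most $N^3$ requirements over all paths and all values of $d$. They all hold except with probability $N^3e^{-k}\le N^{-2}$. Assume that they hold, and let $d$ now be the value chosen by the algorithm. For this value, $\hat h^d=\hat h$.

The shared cells of a leg form an interval $I$ in its list. This interval consists of whole blocks and at most two pieces, each contained in one block or in the remainder. Within a block, the cells before the last have total load below $\theta$. The last cell has load below $\theta$ or satisfies (5). So each piece $J$ has $h^d(J)\le6\hat h(J)+2\theta$. Therefore
$$h^d(I)\le6\hat h(I)+4\theta\le12Pd+192dk.\tag{6}$$

**Lightness.** Condition on the sample. Fix a leg of a robot $b$, and condition also on $\delta_b$. For $z\ne b$, let $X_z$ count the script entries of $z$ that belong to the same phase as this leg and meet it. The $X_z$ are independent and lie in $[0,d]$.

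Each entry of $z$ belongs to a given phase with probability at most $1/P$, and it can meet the leg only in a shared cell. By (6) and $k\ge4$,
$$\mathbb E\sum_{z\ne b}X_z\le\frac{12Pd+192dk}{P}\le200dk.$$
By (2), the sum reaches $1200dk$ with probability at most $2^{-1200k}$. Robot $b$ adds at most $d$ entries of its own. There are at most $4N^2$ legs by (4). Hence all phases are light, with the value of $G$ in (3), except with probability at most $N^{-2}$.

**Fallback.** Condition on the sample and on all $\delta_b$, and suppose all phases are light. The legs and scripts are now fixed, while the $\xi_b$ are still independent and uniform.

Each phase starts its simulated process afresh, with empty footprints and $\alpha_b=0$. That process depends on the $\xi_b$ and on the phase's own draws, but not on the outcomes of earlier phases. By Lemma 5, each phase on its own has the distribution of Algorithm 1. Independence between phases is not needed.

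There are fewer than $8N$ phases. By Lemma 4 and a union bound, some phase leaves a robot unfinished with probability at most
$$8N\cdot N\cdot2^{1-k}\le16N^{-2}.$$
Including the two earlier exceptional events, the fallback is used with probability at most $18N^{-2}$. All fallbacks of one call together take at most $ND$ steps, so their expected cost is $O(D)$.

**Total time.** The remaining steps are those that follow sweeps. By (3) and (4), their number is
$$(2P-1)RT=O(Pdk^3)=O\big((D+B+\sqrt{\Gamma D}\,)k^3\big).$$
Multiplying by the expected number of calls proves the makespan bound. Finally, (1) gives
$$D+B+\sqrt{\Gamma D}\le\Big(1+\min\{\ell,2N\}+\sqrt{\min\{M,2N\}}\Big)\mathrm{OPT}=O(\rho)\,\mathrm{OPT}.\qquad∎$$

## References

[1] Y. E. Sahin and N. Ozay. From drinking philosophers to asynchronous path-following robots. arXiv:2001.00440.

[2] H. Ma, T. K. S. Kumar and S. Koenig. Multi-agent path finding with delay probabilities. *AAAI*, 2017.

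[3] W. Hönig, S. Kiesel, A. Tinka, J. W. Durham and N. Ayanian. Persistent and robust execution of MAPF schedules in warehouses. *IEEE Robotics and Automation Letters*, 2019.

[4] A. Berndt, N. van Duijkeren, L. Palmieri, A. Kleiner and T. Keviczky. Receding horizon re-ordering of multi-agent execution schedules. *IEEE Transactions on Robotics*, 2024.

[5] Y. Su, R. Veerapaneni and J. Li. Bidirectional temporal plan graph: Enabling switchable passing orders for more efficient multi-agent path finding plan execution. *AAAI*, 2024.

[6] Y. Feng, A. Paul, Z. Chen and J. Li. A real-time rescheduling algorithm for multi-robot plan execution. *ICAPS*, 2024.

[7] Z. Lin, A.-T. Nguyen, H. Zhang and Y. Kawahara. OpenRing: Deadlock-free execution of any planner on AGV floors with one-way lanes. arXiv:2611.27127.

[8] T. Tran Viet et al. MARCO: Mission-aware runtime conflict resolution for task-dependent multi-robot systems. arXiv:2612.12560.

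[9] K. Okumura, F. Bonnet, Y. Tamura and X. Défago. Offline time-independent multi-agent path planning. arXiv:2105.07132.

[10] M. Abrahamsen, T. Geft, D. Halperin and B. Ugav. Coordination of multiple robots along given paths with bounded junction complexity. *AAMAS*, 2023.

[11] H. Ma. A competitive analysis of online multi-agent path finding. *ICAPS*, 2021. arXiv:2106.11454.

[12] J. Sgall. On-line scheduling. In *Online Algorithms: The State of the Art*. Springer, 1998.

[13] F. T. Leighton, B. M. Maggs and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14, 1994.

[14] D. B. Shmoys, C. Stein and J. Wein. Improved approximation algorithms for shop scheduling problems. *SIAM Journal on Computing*, 23, 1994.

[15] V. Nagarajan and M. Sviridenko. Tight bounds for permutation flow shop scheduling. *Mathematics of Operations Research*, 34, 2009.

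[16] E. W. Dijkstra. Cooperating sequential processes. In *Programming Languages*. Academic Press, 1968.

[17] S. C. Liew, C. H. Kai, H. C. Leung and P. Wong. Back-of-the-envelope computation of throughput distributions in CSMA wireless networks. *IEEE Transactions on Mobile Computing*, 9, 2010.

[18] P. M. van de Ven, S. C. Borst, J. S. H. van Leeuwaarden and A. Proutière. Insensitivity and stability of random-access networks. *Performance Evaluation*, 67, 2010.
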